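# HOW MUCH CALIBRATION DOES OPTIMAL STOPPING NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A predictor that reports a confidence after each of $T$ steps promises a risk: the value of the stopping problem in which its scores are believed. We determine how much calibration is needed to keep that promise. Confidence is *calibrated of order $k$* if, given the scores at any $k$ times, the latest score is the probability that its answer is correct. Order 1 is ordinary calibration. We assume that the scores also agree in law, at any $k$ times, with a submartingale, which defines the promise. Under a constant step cost, the worst-case ratio of the best achievable risk to the promised risk is
$$\Theta\!\left(1+\frac{\log T}{k^2\log\log T}\right),$$
with constants independent of $k$ and $T$. Ordinary calibration therefore costs a factor $\Theta(\log T/\log\log T)$, no fixed order improves this rate, and order $\sqrt{\log T/\log\log T}$ is necessary and sufficient for a constant factor. A randomized rule that reads only the time and the current score attains the upper bound. The lower bound applies to every policy. If the submartingale is Markov, order $O(\log^2(\varepsilon^{-1}\log T))$ gives a ratio $1+O(\varepsilon)$. Finally, any process that agrees with a Markov chain at every $k\ge2$ times attains a fraction $\max\{1/2,\,1-3/k\}$ of the chain's Bellman value, for all bounded nonnegative payoffs and every finite horizon.

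## 1 INTRODUCTION

An early-exit network or a reasoning model stops when its confidence makes further computation look unprofitable (Teerapittayanon et al., 2016; Schuster et al., 2022). The usual evidence for trusting that confidence is a reliability diagram at each exit. Anonymous (2027) shows by two-step examples that this evidence does not justify optimal stopping. That paper obtains a valid Bellman recursion from two stronger conditions: the score is an ideal forecast of correctness, and it is a Markov state. Both involve conditioning on the entire history. This leaves open what ordinary calibration does guarantee, and whether anything short of the entire history is enough.

An example shows how errors accumulate. Suppose half of all inputs reach confidence 0.99 at the first exit, half of the remainder at the second, and so on for six exits. Scores then stay at 0.99. Calibration requires 1% of the confident pool to be wrong at each exit. It allows all of those errors to lie in the group that has just arrived, the earlier groups having corrected their answers. A rule that stops at 0.99 then collects every exit's errors, about 5% of all inputs. In this example, comparing two consecutive exits would expose the problem.

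We therefore study calibration conditional on the scores at any $k$ times. As $k$ runs from 1 to $T$, it moves from ordinary calibration to an ideal forecast given the score history. For every $k$ and $T$, we determine up to universal constants how far the achievable risk can exceed the risk that the scores promise. The promise is computed from a submartingale with the same $k$-time laws as the scores. This is the natural comparison because the confidence of a Bayesian classifier is a submartingale.

**Contributions.**

- **The price of finite-order calibration.** The worst-case ratio is $\Theta(1+\log T/(k^2\log\log T))$ (Theorem 1). The rule attaining it needs no model of future scores. The lower bound holds for binary labels, for scores that are themselves a submartingale, and against controllers that know the true law.
- **Markov confidence.** When the comparison submartingale is Markov, order $O(\log^2(\varepsilon^{-1}\log T))$ lets a scalar Bellman rule keep the promise within a factor $(1+\varepsilon)^2$ (Theorem 2).
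- **A horizon-free Bellman theorem.** Agreement with a Markov chain at every $k\ge2$ times secures a fraction $\max\{1/2,1-3/k\}$ of its value for bounded nonnegative payoffs (Theorem 3). No submartingale assumption is needed here.

Stopping against a supermartingale loss is due to Ma & Tzamos (2023). The $n/k^2$ law for a union of $n$ events is due to Linial & Nisan (1990). We use both ideas. The work in Theorem 1 is to show that a $T$-step stopping problem behaves like a union of only $\log T/\log\log T$ events, and that it can encode that many. Section 4 credits the other ingredients.

## 2 Setup: Finite-Order Calibration and Promised Risk

We use the decision problem of Anonymous (2027). At times $t=1,\dots,T$, a system reports an answer $\hat Y_t$ for a label $Y$ and a confidence $p_t\in[0,1]$, both adapted to a filtration $(\mathcal F_t)$. A policy $\pi$ chooses a stopping time $\tau\le T$ and then either answers $\hat Y_\tau$ or abstains. It may use independent randomization. It pays $c\tau$ for computation, $c_{\rm err}$ for a wrong answer, and $c_{\rm abs}$ for abstention. Here $c,c_{\rm err}>0$ and $c_{\rm abs}\in(0,c_{\rm err})\cup\{\infty\}$. Write $R(\pi)$ for the expected cost and $R^*=\inf_\pi R(\pi)$.

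The *face-value action* at score $p$ answers when $c_{\rm err}(1-p)\le c_{\rm abs}$ and abstains otherwise. Its nominal loss
$$g(p)=\min\{c_{\rm err}(1-p),\,c_{\rm abs}\}$$
is nonnegative, concave and nonincreasing. Logarithms have base 2 unless written $\ln$, and $T\ge4$ in Sections 3.1–3.3.

**Definition 1** (Calibration of order $k$). *Confidence is calibrated of order $k$ if, for all $j\le k$ and $t_1<\dots<t_j$,*
$$\mathbb P(Y=\hat Y_{t_j}\mid p_{t_1},\dots,p_{t_j})=p_{t_j}\qquad\text{a.s.}$$

**Definition 2** (Reference and promised risk). *An order-$k$ reference is a $[0,1]$-valued submartingale $(\tilde p_t,\tilde{\mathcal F}_t)_{t\le T}$, on any probability space, that has the same joint law as $p$ at every set of at most $k$ times. Its promised risk is*
$$\tilde R=\inf_\sigma\ \tilde{\mathbb E}\,[\,c\sigma+g(\tilde p_\sigma)\,],$$
*where $\sigma$ ranges over $(\tilde{\mathcal F}_t)$-stopping times with values in $\{1,\dots,T\}$.*

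If $p$ is an $(\mathcal F_t)$-submartingale, it is its own reference. Then $\tilde R$ is the optimum of the full-information surrogate problem in Anonymous (2027), and it equals $R^*$ when $p$ is ideal. Definition 2 asks for less, so that both of our hypotheses concern at most $k$ times. The reference filtration may carry side information about future scores, and $\sigma$ may use it.

The **price of order-$k$ calibration** is
$$\Gamma(k,T)=\sup\ R^*/\tilde R .$$
The supremum is over all costs, all systems calibrated of order $k$, and all their order-$k$ references.

## 3 Finite-Order Calibration and Optimal Stopping

We first give the sharp rate and the rule that attains it, then the matching construction. The last two parts show what Markov structure adds.

### 3.1 The Price of Calibration

**Theorem 1** (Sharp price). *There are universal constants $C_1,C_2>0$ such that, for all $k\ge1$ and $T\ge4$,*
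$$C_1\left(1+\frac{\log T}{k^2\log\log T}\right)\le\Gamma(k,T)\le C_2\left(1+\frac{\log T}{k^2\log\log T}\right).$$
*In particular, $\Gamma(k(T),T)$ stays bounded if and only if $k(T)=\Omega(\sqrt{\log T/\log\log T})$.*

*Proof sketch.* Propositions 1 and 2 give the upper bound for small and large $k$. Proposition 3 gives the lower bound. Section A.5 combines them.

For an integer $a\ge2$, put $n=\lceil\log_aT\rceil$ and $t_j=\min\{a^j,T\}$ for $0\le j\le n$. The rule $\pi_a$ looks only at these checkpoints. At $t_j<T$ it stops with probability
$$q_j=\min\left\{1,\ \frac{\theta_j}{g(p_{t_j})}\right\},\qquad \theta_j=c\,(a^{j+1}-a^j),\tag{1}$$
read as 1 when the denominator is zero. It stops at $T$ at the latest and takes the face-value action.

**Proposition 1** (Explicit guarantee). *Suppose confidence is calibrated of order $k$. For every order-$k$ reference and each of its stopping times $\sigma$,*
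$$R(\pi_a)\le(2a+1)\,c\,\tilde{\mathbb E}\sigma+\left(2+\frac{16\lceil\log_aT\rceil}{k^2}\right)\tilde{\mathbb E}\,g(\tilde p_\sigma).$$

*Proof sketch.* Toss the stopping coin at every checkpoint, including those after the rule has stopped, and call each success a mark. A polynomial in the number of earlier marks dominates the event that the rule is still running. If its degree is below $k$, the resulting bound can be evaluated in the reference. There, every mark after $\sigma$ is charged to $g(\tilde p_\sigma)$. Full proof: Sections A.1–A.2.

**Proposition 2** (High orders). *There are universal $n_0$ and $C$ with the following property. Let $n=\lceil\log T\rceil\ge n_0$ and $k\ge n^{1/4}$. For every system calibrated of order $k$ and every order-$k$ reference,*
$$R(\pi_2)\le C\left(1+\frac{n}{k^2\log n}\right)\tilde R .$$

*Proof sketch.* Group the checkpoints into blocks of length proportional to $\log n$. A block that starts far from stopping rarely contains a mark, once paths are weighted by their loss. Only few blocks can start near stopping before the rule actually stops. A polynomial that treats the two kinds separately effectively counts blocks in place of checkpoints. Full proof: Section A.3.

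### 3.2 Why Lower Orders Do Not Suffice

**Proposition 3** (Lower bound for every policy). *Let $\rho\ge2$ be an integer and $B=\lceil\rho^2(2+\ln T)\rceil$. If $B^{\rho k^2}\le T$, there are costs with $c_{\rm abs}=\infty$ and a binary prediction problem such that:*

*(a) confidence is calibrated of order $k$ and is an $(\mathcal F_t)$-submartingale;*

*(b) each $\hat Y_t$ is a most probable label given $\mathcal F_t$; and*

*(c) with $p$ as its own reference, $R^*\ge(\rho/6)\tilde R$.*

*Proof sketch.* Divide time into $\rho k^2$ geometrically growing periods, in each of which the predictor may stall. The scores say that stalled runs carry a fraction $O(1/\rho)$ of all errors, so abandoning them looks cheap. In truth every error lies on a run that stalls, and waiting through a stall is expensive. Interpolation makes the two accounts agree at any $k$ times. Full proof: Section A.4.

### 3.3 Markov Confidence Needs a Much Lower Order

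**Theorem 2** (Markov reference). *There is a universal $C$ such that the following holds for $\varepsilon\in(0,1]$ and $k\ge C\log^2(\varepsilon^{-1}\log T)$. Suppose confidence is calibrated of order $k$ and has an order-$k$ reference that is Markov relative to its filtration. Let $\pi$ be the scalar Bellman rule of that reference on the checkpoints $t_0=1$, $t_{j+1}=\min\{T,\lceil(1+\varepsilon)t_j\rceil\}$, with face-value actions. Then*
$$R(\pi)\le(1+\varepsilon)^2\tilde R .$$

*Proof sketch.* Reveal the chain by repeated bisection of time. The event of not having stopped has an orthogonal expansion whose tail decays geometrically. Truncating and squaring gives a dominating function of low order. Full proof: Section A.6.

The actual confidence process need not be Markov. For $k\ge3$, a Markov chain with the same $k$-time laws exists exactly when every subsequence of at most $k$ scores is Markov. For $k=2$, it exists exactly when the Chapman–Kolmogorov equations hold, which is weaker than the Markov property (Feller, 1959).

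### 3.4 A Bellman Guarantee Independent of the Horizon

The ratio $R^*/\tilde R$ is demanding when the promised risk is tiny. For nonnegative payoffs or additive error, Markov structure removes the horizon altogether.

**Theorem 3** (Finite-order Bellman theorem). *Let $k\ge2$ and $\gamma_k=\max\{1/2,\,1-3/k\}$. Let $X_1,\dots,X_T$ take values in a standard Borel space and have the same law as a Markov chain $\tilde X$ at every set of at most $k$ times. For any bounded Borel payoffs $f_t\ge0$, there is a randomized stopping time $\tau$ of $X$ with*
$$\mathbb E f_\tau(X_\tau)\ \ge\ \gamma_k\,\sup_\sigma\tilde{\mathbb E}f_\sigma(\tilde X_\sigma).$$
*If $X=p$ is calibrated of order $k$, the bounded nonnegative payoffs may also depend on whether $Y=\hat Y_t$. The right side is then evaluated with correctness probability $\tilde X_t$.*

*Proof sketch.* Let a clock advance at time $t$ by an exponential variable whose mean is the chain's conditional probability of stopping at $t$ given the current state. On the stopping region, the moments of the clock do not depend on the state or the time. Stop when the clock passes a suitable random level. Full proof: Section A.7.

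**Corollary 1** (Additive regret). *Suppose confidence is calibrated of order $k\ge2$ and agrees with a Markov chain at every set of at most $k$ times. Let $R_{\rm B}$ be the chain's optimal value of $\tilde{\mathbb E}[c\sigma+g(\tilde X_\sigma)]$. For every finite horizon and all costs,*
$$R^*\le R_{\rm B}+c_{\rm err}\,\frac{9\lceil\log k\rceil+4}{k}.$$

## 4 Related Work and Broader Impact

**Calibration and stopping.** Orders 1 and $T$ correspond to calibration (Dawid, 1982) and to ideal forecasting given the score history (Gneiting & Ranjan, 2013). Anonymous (2027) separates calibration from ideal forecasting for stopping. Its robustness bounds assume almost-sure closeness to probabilities conditional on the whole history. Our hypotheses allow large discrepancies given the whole history. Wu & Rus (2027) study sample sizes for certifying a stopping policy, including the cases where a summary is sufficient or has bounded information loss.

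**Supermartingale stopping.** Ma & Tzamos (2023) obtain the optimal competitive ratio $e/(e-1)$ for a controller that observes its true stopping loss, a supermartingale, without knowing its law. Rule (1) and Lemma 2 adapt their ski-rental approach. In our problem the observed loss can be wrong on the very event on which the controller stops.

**Bounded indistinguishability.** Linial & Nisan (1990) show that, for $k\le\sqrt n$, intersections of at most $k$ events determine the probability of a union of $n$ events within a factor $\Theta(n/k^2)$. See also Nisan & Szegedy (1994) and Bogdanov et al. (2016). Lemma 3 is a form of this known obstruction, with square interpolation nodes as in Špalek (2008). Applied directly to the $T$ stopping opportunities, these results point to order $\sqrt T$. The conversion of an $L^2$ approximation into a one-sided bound in Theorem 2 follows Bazzi (2009) and Razborov (2009).

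**Capacity and limited independence.** Benjamini et al. (1995) estimate hitting probabilities of Markov chains within a factor 2 by a second moment. Theorem 3 uses their weights and a version of Kac's moment formula (Fitzsimmons & Pitman, 1999). It extends the estimate to online stopping with arbitrary bounded nonnegative payoffs and to all orders. Caragiannis et al. (2021) prove prophet inequalities under pairwise independence, where the comparison law is a product.

**Limitations and broader impact.** The hypotheses are exact population identities, and we give no finite-sample audit. The guarantees compare with the promised risk. A controller with information that the scores omit may do better than the promise. The threshold $n_0$ in Proposition 2 is very large, so Proposition 1 is the usable bound at practical horizons. We do not show that the rates in Theorems 2 and 3 are optimal. The results describe what calibration implies for all costs at once, and a deployed rule should still be validated on the cases where it stops.

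## REFERENCES

Anonymous. When is calibrated confidence sufficient for optimal stopping in sequential prediction? Under review at ICLR, 2027.

L. Bazzi. Polylogarithmic independence can fool DNF formulas. *SIAM Journal on Computing*, 38(6), 2009.

I. Benjamini, R. Pemantle, and Y. Peres. Martin capacity for Markov chains. *The Annals of Probability*, 23(3), 1995.

A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO*, 2016.

I. Caragiannis, N. Gravin, P. Lu, and Z. Wang. Relaxing the independence assumption in sequential posted pricing, prophet inequality, and random bipartite matching. In *WINE*, 2021.

A. P. Dawid. The well-calibrated Bayesian. *Journal of the American Statistical Association*, 77(379), 1982.

W. Feller. Non-Markovian processes with the semigroup property. *The Annals of Mathematical Statistics*, 30(4), 1959.

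P. J. Fitzsimmons and J. Pitman. Kac's moment formula and the Feynman–Kac formula for additive functionals of a Markov process. *Stochastic Processes and their Applications*, 79(1), 1999.

T. Gneiting and R. Ranjan. Combining predictive distributions. *Electronic Journal of Statistics*, 7, 2013.

N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10(4), 1990.

M. Ma and C. Tzamos. Buying information for stochastic optimization. In *ICML*, 2023.

N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4(4), 1994.

A. Razborov. A simple proof of Bazzi's theorem. *ACM Transactions on Computation Theory*, 1(1), 2009.

T. Schuster, A. Fisch, J. Gupta, M. Dehghani, D. Bahri, V. Q. Tran, Y. Tay, and D. Metzler. Confident adaptive language modeling. In *NeurIPS*, 2022.

R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

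S. Teerapittayanon, B. McDanel, and H. T. Kung. BranchyNet: Fast inference via early exiting from deep neural networks. In *ICPR*, 2016.

Y. Wu and V. Rus. Certifying the optimality of a stopping policy. arXiv:2612.47818, 2027.

## A Proofs

### A.1 Two lemmas on checkpoint rules

Fix checkpoints $1=t_0<\dots<t_n=T$ and Borel stopping probabilities $q_j=q_j(p_{t_j})$ with $q_n=1$. Let $\xi_0,\dots,\xi_n$ be independent uniform coins, independent of everything else. Define the *marks* $z_j=\mathbf 1\{\xi_j\le q_j\}$, and let $\iota$ be the index of the first mark. The associated rule stops at $t_\iota$ and takes the face-value action. Put
$$e_j=g(p_{t_j}),\qquad \Delta_j=c\,(t_{j+1}-t_j),\qquad \Delta_n=0 .$$

Under $\tilde{\mathbb E}$, all these symbols are computed from $\tilde p$. Since $g$ is concave and nonincreasing, $g(\tilde p_t)$ is a supermartingale. Hence, in the reference, $(e_j)$ is a nonnegative supermartingale for $\mathcal H_j=\tilde{\mathcal F}_{t_j}\vee\sigma(\xi_0,\dots,\xi_j)$.

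Call a function of the scores and coins *$d$-local* if it is a finite sum of bounded Borel functions, each involving at most $d$ scores. Localities add under multiplication.

**Lemma 1** (Transfer). *Suppose confidence is calibrated of order $k$, and fix an order-$k$ reference. For each $j$, let $U_j$ be a $(k-1)$-local function of the scores and coins with index below $j$. Suppose that its average $\bar U_j$ over the coins satisfies $\bar U_j\ge\prod_{i<j}(1-q_i)$ for every score sequence. Then the rule has risk at most*
$$c+\sum_{j=0}^n\tilde{\mathbb E}\big[U_j\,(z_je_j+(1-z_j)\Delta_j)\big].$$

*Proof.* Let $\ell_j\ge0$ be the realized loss of the face-value action at $t_j$. The risk equals
$$c+\sum_j\mathbb E\Big[\prod_{i<j}(1-q_i)\,\big(q_j\ell_j+(1-q_j)\Delta_j\big)\Big].$$
Replacing the product by $\bar U_j$ can only increase it. Expand $\bar U_j$ into its summands. Apart from $\ell_j$, each resulting term involves at most $k$ scores, the latest being $p_{t_j}$. By Definition 1, the conditional mean of $\ell_j$ given those scores is $e_j$. After this substitution, each term has the same expectation in the reference. Finally, $\xi_j$ is independent of the scores and the earlier coins. □

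For the rule $\pi_a$, equation (1) gives
$$q_je_j\le\theta_j\quad(j<n),\qquad (1-q_j)\Delta_j\le q_je_j\quad(j\le n).\tag{2}$$
For the second inequality, note that $q_j<1$ implies $q_je_j=\theta_j\ge\Delta_j$. So for nonnegative $U_j$ as in Lemma 1,
$$R(\pi_a)\le c+2\sum_j\tilde{\mathbb E}[U_jz_je_j].\tag{3}$$

**Lemma 2** (Charging). *Consider $\pi_a$. Let $U_j\in[0,1]$ depend on the scores and coins with index below $j$, and suppose $\sum_jz_jU_j\le\Lambda$ always. Then, for every stopping time $\sigma$ of the reference,*
$$\sum_j\tilde{\mathbb E}[U_jz_je_j]\le a\,c\,\tilde{\mathbb E}\sigma+\Lambda\,\tilde{\mathbb E}g(\tilde p_\sigma).$$

*Proof.* Let $J=\min\{j:t_j\ge\sigma\}$. It is a stopping time that does not depend on the coins. By (2), the terms with $j<J$ contribute at most
$$\tilde{\mathbb E}\sum_{j<J}\theta_j=c\,\tilde{\mathbb E}(a^J-1)\le ac\,\tilde{\mathbb E}\sigma,$$
because $a^{J-1}<\sigma$ when $J\ge1$.

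For the remaining terms, set $e_{n+1}=0$ and, for $0\le j\le n+1$,
$$b_j=\sum_{i<j}z_iU_i,\qquad M_j=e_j(\Lambda-b_j)+\sum_{i<j}U_iz_ie_i .$$
Then $M_{j+1}-M_j=(e_{j+1}-e_j)(\Lambda-b_{j+1})$. The second factor is nonnegative and $\mathcal H_j$-measurable, so $M$ is a supermartingale. From $\tilde{\mathbb E}M_{n+1}\le\tilde{\mathbb E}M_J$ and $t_J\ge\sigma$, we get
$$\tilde{\mathbb E}\sum_{j\ge J}U_jz_je_j\le\Lambda\,\tilde{\mathbb E}e_J\le\Lambda\,\tilde{\mathbb E}g(\tilde p_\sigma).\qquad\square$$

### A.2 Proof of the explicit guarantee

For an integer $d\ge1$, let $\varphi_d$ be the polynomial of degree $d-1$ defined by the Fejér kernel,
$$\varphi_d(\sin^2\vartheta)=\frac{\sin^2(d\vartheta)}{d^2\sin^2\vartheta}.$$
It satisfies $\varphi_d(0)=1$ and
$$0\le\varphi_d(x)\le\min\Big\{1,\frac1{d^2x}\Big\}\ \text{ on }[0,1],\qquad \varphi_d(x)\ge\frac4{\pi^2}\ \text{ on }[0,d^{-2}].\tag{4}$$
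For the last bound, take $\vartheta\in[0,\pi/2]$ with $\sin\vartheta\le1/d$. Then $d\vartheta\le\pi/2$, so $\sin(d\vartheta)\ge2d\vartheta/\pi\ge(2d/\pi)\sin\vartheta$. Comparison with an integral also gives, for $\mu>0$,
$$\sum_{s\ge0}\min\{1,(\mu/s)^2\}\le1+2\mu .\tag{5}$$

*Proof of Proposition 1.* Let $d=\lceil k/2\rceil$ and
$$U_j=\varphi_d\Big(\frac1n\sum_{i<j}z_i\Big)^2 .$$
This function is $(k-1)$-local, lies in $[0,1]$, and equals 1 when there is no earlier mark. At successive marks, the number of earlier marks is $0,1,2,\dots$. By (4) and (5),
$$\sum_jz_jU_j\le1+2n/d^2\le1+8n/k^2 .$$
Apply (3) and Lemma 2, and use $\sigma\ge1$. □

### A.3 Proof of the bound for high orders

*Proof of Proposition 2.* Here $a=2$ and $\theta_j=c2^j$. Set
$$L=\Big\lfloor\frac{\log n}{100}\Big\rfloor,\quad N=\Big\lceil\frac{n+1}L\Big\rceil,\quad A=n^{0.8},\quad d=\lfloor n^{0.05}\rfloor,\quad d'=\Big\lfloor\frac k{8d}\Big\rfloor,\quad r=2\lceil n^{0.22}\rceil,$$
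and let $m=N/d^2$, $\kappa=2^L/A$ and $\mu=m/d'^2$. For large $n$ we have $m\ge n^{0.9}/L$ and $N\kappa\le2n^{0.21}$. Since $k\ge n^{1/4}$, we can choose $n_0$ so that
$$1\le L\le d,\quad d'\ge1,\quad (r+1)L\le\frac k2-1,\quad m\ge A\ln n,\quad (n+1)\Big(\frac{3N\kappa}r\Big)^r\le1 .\tag{6}$$
Then $dd'\ge k/16$, so $\mu\le256N/k^2=O(n/(k^2\log n))$.

**Step 1: the dominating function.** Split $\{0,\dots,n\}$ into $N$ consecutive blocks of length $L$, the last possibly shorter. A block with first index $s$ is *near* if $q_s\ge1/A$ and *far* otherwise. It is *marked* if it contains a mark. Among the blocks preceding the block of $j$, let

- $H_j$ count the near blocks;
- $S_j$ count the marked near blocks;
- $D_j$ count the marked far blocks.

Let $\chi_j$ indicate that the block of $j$ has no mark before $j$. Define
$$\Phi_j=\varphi_d(H_j/N),\qquad W_j=\Phi_j^2\,\varphi_{d'}(S_j\Phi_j/m)^2,\qquad \beta(x)=\frac{(x-1)\cdots(x-r)}{r!},$$
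$$U_j=7\chi_jW_j\,\beta(D_j)+1/n .$$
By (4), $S_j\Phi_j\le H_j\Phi_j\le m$, so the argument of $\varphi_{d'}$ lies in $[0,1]$. Applying (4) again, the factors $\Phi_j$ cancel:
$$0\le W_j\le\min\{1,(\mu/S_j)^2\}.\tag{7}$$
Since $r$ is even, $\beta(0)=1$. For integers $x\ge1$, $\beta(x)=\binom{x-1}r$. Thus $U_j\ge0$.

**Step 2: the hypotheses of Lemma 1.** The count $H_j$ is 1-local, and $S_j$, $D_j$ and $\chi_j$ are $L$-local. Hence $S_j\Phi_j$ is $2d$-local, and $W_j$ has locality at most $2d+4d(d'-1)\le k/2$. By (6), $U_j$ is $(k-1)$-local.

Fix the scores, which determine $H_j$. If $H_j\le m$, then $\Phi_j\ge4/\pi^2$. So $U_j\ge7\cdot16/\pi^4>1$ whenever there is no earlier mark. If $H_j>m$, then
$$\prod_{i<j}(1-q_i)\le(1-1/A)^m\le1/n .$$
In both cases $\bar U_j\ge\prod_{i<j}(1-q_i)$, so (3) applies.

Write $U_j=7U'_j+7U''_j+1/n$, where
$$U'_j=\chi_jW_j\mathbf 1\{D_j=0\},\qquad 0\le U''_j\le\binom{D_j-1}{r}\mathbf 1\{D_j\ge1\}.$$

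**Step 3: the bounded terms.** The product $z_jU'_j$ can be nonzero only at the first mark of a block. Among far blocks, only the first marked one can contribute. At successive marked near blocks, $S_j=0,1,2,\dots$. By (7) and (5),
$$\sum_jz_jU'_j\le2+2\mu .$$
So Lemma 2 applies to $U'$ with $\Lambda=2+2\mu$. It applies to the constant $1/n$ with $\Lambda=2$.

**Step 4: many marked far blocks.** Let $I=\{s,\dots,u\}$ be a block other than the first and the last. Let $G_I$ indicate that $I$ is far and marked. If $I$ is far, then $\theta_s<e_s/A$, so $\sum_{i\in I}\theta_i\le2^L\theta_s\le\kappa e_s$. The supermartingale property and (2) give
$$\tilde{\mathbb E}[e_uG_I\mid\mathcal H_{s-1}]\le\sum_{i\in I}\tilde{\mathbb E}[\mathbf 1\{I\text{ far}\}\,z_ie_i\mid\mathcal H_{s-1}]\le\kappa\,\tilde{\mathbb E}[e_s\mid\mathcal H_{s-1}]\le\kappa e_{s-1}.\tag{8}$$

The number $\binom{D_j-1}r$ counts sets of $r$ marked far blocks that precede the block of $j$ and omit the first marked far block. Every block in such a set begins after $\iota$. Fix blocks $I_1<\dots<I_r$ preceding the block of $j$, where $I_1$ has first index $s\ge1$. Apply (8) from $I_r$ back to $I_1$, using the supermartingale property between blocks:
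$$\tilde{\mathbb E}\Big[e_j\mathbf 1\{\iota<s\}\prod_{l=1}^rG_{I_l}\Big]\le\kappa^r\,\tilde{\mathbb E}[e_{s-1}\mathbf 1\{\iota<s\}]\le\kappa^r\,\tilde{\mathbb E}e_\iota .$$
There are at most $(3N/r)^r$ choices of blocks. By (6),
$$\sum_j\tilde{\mathbb E}[U''_jz_je_j]\le\tilde{\mathbb E}e_\iota .$$
Lemma 2, applied to $\mathbf 1\{\iota\ge j\}$ with $\Lambda=1$, bounds the right side by $2c\,\tilde{\mathbb E}\sigma+\tilde{\mathbb E}g(\tilde p_\sigma)$.

Substituting Steps 3 and 4 into (3) gives
$$R(\pi_2)\le61\,c\,\tilde{\mathbb E}\sigma+(46+28\mu)\,\tilde{\mathbb E}g(\tilde p_\sigma).$$
Take the infimum over $\sigma$. □

### A.4 Proof of the lower bound

**Lemma 3** (Matching laws). *Let $\rho\ge2$ be an integer and $M=\rho k^2$. There are laws $Q_0,Q_1$ on $\{0,1\}^M$ that agree on every set of $k$ coordinates and satisfy $Q_0(\omega\ne0)\le4/\rho$ and $Q_1(\omega\ne0)=1$.*

*Proof.* Let $\nu_s$ be the uniform law on vectors with $s$ ones. If an event $E$ depends on at most $k$ coordinates, $\nu_s(E)$ is a polynomial in $s$ of degree at most $k$. Interpolation at $x_i=\rho i^2$, $0\le i\le k$, gives
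$$\nu_1(E)=\sum_i\lambda_i\nu_{x_i}(E),\qquad \lambda_i=\prod_{j\ne i}\frac{1-x_j}{x_i-x_j}.$$
Here $\lambda_0>0$. For $i\ge1$,
$$|\lambda_i|\le\frac1{\rho i^2}\prod_{1\le j\le k,\ j\ne i}\frac{j^2}{|j^2-i^2|}=\frac1{\rho i^2}\cdot\frac{2\,(k!)^2}{(k-i)!\,(k+i)!}\le\frac2{\rho i^2}.$$
Let $Z=\sum_i\lambda_i^+=1+\sum_i\lambda_i^-\ge1$, and take
$$Q_0=\frac1Z\sum_i\lambda_i^+\nu_{x_i},\qquad Q_1=\frac1Z\Big(\nu_1+\sum_i\lambda_i^-\nu_{x_i}\Big).$$
The claims follow from $\sum_{i\ge1}2/i^2<4$ and $\lambda_0^-=0$. □

*Proof of Proposition 3.* Let $K=\rho(2+\ln T)$, so that $B\ge K\rho$. Take $c_{\rm err}=1$, $c_{\rm abs}=\infty$ and $c=1/(2\rho KT)$.

With $Q_0,Q_1$ from Lemma 3, set $Q=(1-1/\rho)Q_0+Q_1/\rho$. Then $Q$ and $Q_1$ agree on any $k$ coordinates, $Q_1\le\rho Q$, and $Q(\omega\neq0)\le5/\rho$. Draw $\omega\sim Q$ and an independent uniform $\xi\in[0,1]$. For $t<T$, let
$$u_t(\omega)=\begin{cases}B^{i-1}&\text{if }B^{i-1}\le t<B^i\text{ and }\omega_i=1\text{ for some }i\le M,\\ t&\text{otherwise.}\end{cases}$$
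This sequence is nondecreasing and starts at 1. Each term depends on at most one coordinate of $\omega$. For $t<T$, define
$$x_t=Kc\,u_t(\omega)\,\mathbf 1\{\xi\le1/u_t(\omega)\},\qquad p_t=1-x_t,\qquad \hat Y_t=1 .$$
The label is
$$Y=0\quad\text{if }\ \xi\le Kc\,Q_1(\omega)/Q(\omega),\qquad Y=1\quad\text{otherwise.}$$
At time $T$, set $\hat Y_T=Y$, $p_T=1$ and $x_T=0$. Let $\mathcal F_t$ be generated by the reports up to time $t$.

**Most probable answer.** The threshold defining $Y$ is at most $Kc\rho=1/(2T)\le1/(2u_t)$. So $Y=0$ implies $x_t>0$ for all $t<T$. Given $\omega$ and $x_t>0$, the variable $\xi$ is uniform on $[0,1/u_t]$, so $Y=0$ has probability at most $1/2$. This proves (b).

**Submartingale property.** Let $t+1<T$. Given $\omega$ and $x_t>0$, the next value $x_{t+1}$ is positive with probability $u_t/u_{t+1}$. Thus $x$ is a martingale before time $T$ conditionally on $\omega$, and hence also for $(\mathcal F_t)$. Since $p_T=1$, the confidence is a submartingale.

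**Calibration.** Take $t_1<\dots<t_j$ with $j\le k$. If $x_{t_j}=0$, the answer at $t_j$ is correct, as required. Otherwise the observed values $v_1,\dots,v_j$ of $x$ are all positive. The event of observing them is
$$\{\omega\in E\}\cap\{\xi\le Kc/v_j\},$$
where $E$ depends on at most $k$ coordinates. It has probability $Q(E)Kc/v_j$. Its intersection with $\{Y=0\}$ has probability $Kc\,Q_1(E)=Kc\,Q(E)$. The conditional error probability is therefore $v_j$. This proves (a).

**Promised risk.** Let $\sigma$ be the first time at which $x_t\ne Kct$. Then $\sigma\le T$ and $\mathbb P(\sigma>t)\le1/t$, so $\mathbb E\sigma\le2+\ln T=K/\rho$. If $\omega=0$, then $x_\sigma=0$. For any other $\omega$, optional stopping gives $\mathbb E[x_\sigma\mid\omega]\le x_1=Kc$. Hence
$$\tilde R\le Kc/\rho+Kc\,Q(\omega\ne0)\le6Kc/\rho .$$

**True risk.** By conditioning on the policy's randomness, it suffices to consider a nonrandomized stopping time $\tau$. Fix $\omega$ with $Q_1(\omega)>0$, and choose $i$ with $\omega_i=1$. Consider how $\tau$ acts on the positive path $(Kc\,u_t(\omega))_{t<T}$.

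If it stops before $T$, it errs whenever this $\omega$ is drawn and $Y=0$. That event has probability $Kc\,Q_1(\omega)$.

Otherwise, suppose this $\omega$ is drawn and $\xi\le B^{1-i}$. The reports then follow the positive path through time $B^i-1$, so $\tau\ge B^i$. This event contributes a step cost of at least
$$cB^i\cdot B^{1-i}Q(\omega)\ge cB\,Q_1(\omega)/\rho\ge Kc\,Q_1(\omega).$$

Summing over $\omega$ gives $R^*\ge Kc$, which proves (c). □

### A.5 Proof of the sharp price

*Proof of Theorem 1.* Let $n=\lceil\log T\rceil$. For the upper bound there are three cases.

- If $n<n_0$, Proposition 1 with $a=2$ bounds $\Gamma$ by a constant.
- If $n\ge n_0$ and $k\ge n^{1/4}$, use Proposition 2.
- If $n\ge n_0$ and $k<n^{1/4}$, use Proposition 1 with $a=\lceil n^{1/4}\rceil$. Since $\lceil\log_aT\rceil\le1+4n/\log n$, the ratio is $O(n^{1/4}+n/(k^2\log n))$. The second term is at least $\sqrt n/\log n$, so it dominates.

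For the lower bound, an ideal predictor with submartingale confidence shows that $\Gamma\ge1$. Let
$$\rho=\Big\lfloor\frac{\log T}{5k^2\log\log T}\Big\rfloor .$$
If $\rho<2$, the bound $\Gamma\ge1$ suffices. Otherwise $\rho\le\log T$ gives $B\le(\log T)^5$, so $B^{\rho k^2}\le T$. Proposition 3 then gives $\Gamma\ge\rho/6$. □

### A.6 Proof for a Markov reference

**Lemma 4** (Local approximation). *Let $X_0,\dots,X_m$ be a Markov chain with $1\le m\le2^D$, where $D\ge1$ is an integer. Let $f=\prod_{i<m}h_i(X_i)$ for Borel functions $h_i$ with values in $\{0,1\}$. For every integer $r\ge0$, there is an $(r+2)$-local function $\hat f$ of $X_0,\dots,X_m$ with*
$$\mathbb E[(f-\hat f)^2\mid X_0,X_m]\le2^{-r/D}.$$

*Proof.* Bisect $[0,m]$ repeatedly at integer points. This gives a binary tree of intervals, of height at most $D$, whose leaves have length 1. For $I=[s,u]$, write $\mathbb E_I$ for conditioning on $(X_s,X_u)$. Put $f_I=\prod_{s\le i<u}h_i(X_i)$ and $\mu_I=\mathbb E_If_I$, using Borel versions with values in $[0,1]$.

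Define polynomials in a variable $x$. At a leaf, let $F_I(x)=f_I=\mu_I$. At an interval with children $I'$ and $I''$, let
$$F_I(x)=\mu_I+x\,\big(F_{I'}(x)F_{I''}(x)-\mu_I\big).$$
By induction, $F_I(1)=f_I$. Also by induction, the coefficient $F_{I,l}$ of $x^l$ is a sum of functions of the two endpoint states and at most $l$ other states.

Given the endpoint states and the middle state, the two halves are independent, and the law of each depends only on its own endpoints. Induction therefore gives $\mathbb E_IF_I(x)=\mu_I$ and $\mathbb E_I[F_I(x)F_I(y)]=\Psi_I(xy)$. Here $\Psi_I=\mu_I$ at a leaf, and otherwise
$$\Psi_I(\lambda)=\mu_I^2+\lambda\big(\mathbb E_I[\Psi_{I'}(\lambda)\Psi_{I''}(\lambda)]-\mu_I^2\big).$$
Because this expectation depends only on $xy$, the coefficients are conditionally orthogonal and $\Psi_I(\lambda)=\sum_l\lambda^l\,\mathbb E_IF_{I,l}^2$.

Take $\lambda=2^{1/D}$. We claim that $\Psi_I(\lambda)\le\mu_I^{2-\lambda^h}$ whenever $I$ has height at most $h\le D$, with $0^0=1$. This is clear at a leaf. For the inductive step, put $y=\lambda^{h-1}\in[1,2)$. Since $\mathbb E_I[\mu_{I'}\mu_{I''}]=\mu_I$, Jensen's inequality gives
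$$\Psi_I(\lambda)\le\mu_I^2+\lambda\,(\mu_I^{2-y}-\mu_I^2)\le\mu_I^{2-\lambda y}.$$
For $\mu_I>0$, the last step holds because $y\mapsto\mu_I^{2-y}-\mu_I^2$ is convex and vanishes at 0. For $\mu_I=0$ it is immediate.

At the root, $\Psi_I(\lambda)\le1$. So $\hat f=\sum_{l\le r}F_{I,l}$ has conditional squared error at most $\lambda^{-r}$. □

*Proof of Theorem 2.* The last checkpoint has index $n\le\lceil\varepsilon^{-1}\log T\rceil$. Let $K_j$ be the reference kernel from $t_j$ to $t_{j+1}$, and define
$$V_n=g,\qquad V_j=\min\{g,\ \Delta_j+K_jV_{j+1}\}.$$
The Bellman rule has marks $z_j=q_j=\mathbf 1\{V_j(p_{t_j})=e_j\}$. Since $V_{j+1}\ge0$, $z_j=0$ implies $\Delta_j\le e_j$.

Let $F=\tilde{\mathbb E}[ct_\iota+e_\iota]$. By the Markov property, $F$ is the optimal value among reference stopping times that take checkpoint values. Rounding any stopping time up to a checkpoint multiplies it by at most $1+\varepsilon$ and does not increase its expected nominal loss. Hence $F\le(1+\varepsilon)\tilde R$.

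Let $f_j=\prod_{i<j}(1-z_i)$, so that $f_j=1-\sum_{i<j}z_if_i$. Put
$$\delta=\varepsilon/n^3,\qquad D=\max\{1,\lceil\log n\rceil\},\qquad r=\lceil D\log(1/\delta)\rceil .$$
Set $\hat f_0=1$. For $i\ge1$, Lemma 4 gives an $(r+2)$-local function $\hat f_i$ of the scores with index at most $i$ such that $\tilde{\mathbb E}[(\hat f_i-f_i)^2\mid\tilde p_{t_i}]\le\delta$. Define
$$U_j=\Big(1-\sum_{i<j}z_i\hat f_i\Big)^2,\qquad E_j=\sum_{i<j}z_i(\hat f_i-f_i).$$
Since $f_jE_j=0$ identically, $U_j=f_j+E_j^2\ge f_j$. Also $U_j$ is $(2r+6)$-local, and $2r+7\le k$ when $C$ is large enough. Lemma 1 yields
$$R(\pi)\le F+\sum_{j=1}^n\tilde{\mathbb E}[e_jE_j^2].$$

By Cauchy–Schwarz, the supermartingale property, and conditioning on $\tilde p_{t_i}$,
$$\tilde{\mathbb E}[e_jE_j^2]\le n\sum_{i<j}\tilde{\mathbb E}[e_iz_i(\hat f_i-f_i)^2]\le n\delta\sum_{i<j}\tilde{\mathbb E}[e_iz_i].$$
Finally, $\tilde{\mathbb E}[e_iz_i]\le\tilde{\mathbb E}[e_i\mathbf 1\{\iota\le i\}]\le\tilde{\mathbb E}e_\iota\le F$. Therefore
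$$R(\pi)\le(1+n^3\delta)F\le(1+\varepsilon)^2\tilde R.\qquad\square$$

### A.7 Proof of the finite-order Bellman theorem

*Proof of Theorem 3.* Backward induction gives an optimal stopping time for the chain of the form $\sigma=\min\{t:\tilde X_t\in A_t\}$, where $A_T$ is the whole space. Let
$$w_t(x)=\tilde{\mathbb P}(\sigma=t\mid\tilde X_t=x),$$
in a Borel version that takes values in $[0,1]$ and vanishes off $A_t$. We abbreviate $w_t(X_t)$ to $w_t$, and likewise for $\tilde X$ under $\tilde{\mathbb E}$. With independent standard exponential variables $\eta_t$, define the clock $N_t=\sum_{s\le t}w_s\eta_s$, where $N_0=0$.

**Step 1: moments of the clock.** Put $h_0(t)=1$ and
$$h_i(t)=\sum_{s\le t}w_sh_{i-1}(s)=\sum_{s_1\le\dots\le s_i\le t}w_{s_1}\cdots w_{s_i}.$$
The multinomial theorem and $\mathbb E\eta^l=l!$ show that the average of $N_t^i$ over $\eta$ is $i!\,h_i(t)$. So, for $i\ge1$, the average of $N_t^i-N_{t-1}^i$ is $i!\,w_th_{i-1}(t)$.

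We claim that, for all $i\ge0$,
$$\tilde{\mathbb E}[w_th_i(t)\mid\tilde X_t]=w_t .\tag{9}$$
This is trivial for $i=0$. Assume it for $i-1$. For $s\le t$, the past up to time $s$ is independent of $\tilde X_t$ given $\tilde X_s$. Therefore
$$\tilde{\mathbb E}[w_sh_{i-1}(s)\mid\tilde X_s,\tilde X_t]=w_s=\tilde{\mathbb P}(\sigma=s\mid\tilde X_s,\tilde X_t).$$
Condition on $\tilde X_t$ and sum over $s\le t$. This gives $\tilde{\mathbb E}[h_i(t)\mid\tilde X_t]=\tilde{\mathbb P}(\sigma\le t\mid\tilde X_t)$, which equals 1 on $\{\tilde X_t\in A_t\}$. Since $w_t$ vanishes elsewhere, (9) follows.

For $1\le i\le k$, each summand of $w_th_{i-1}(t)$ involves time $t$ and at most $k-1$ earlier times. Its expectation against $f_t$ is thus the same for $X$ and $\tilde X$. By (9) and linearity, every polynomial $P$ of degree at most $k-1$ satisfies
$$\mathbb E\Big[f_t(X_t)\int_{N_{t-1}}^{N_t}P(u)\,du\Big]=\gamma(P)\ \tilde{\mathbb E}\big[f_t(\tilde X_t)\mathbf 1\{\sigma=t\}\big],\qquad \gamma(P)=\int_0^\infty P(u)\exp(-u)\,du.\tag{10}$$

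**Step 2: the rule.** Suppose $\psi$ is a probability density on $[0,\infty)$ with $\psi\ge P$. Draw an independent level with density $\psi$. Stop when the clock first exceeds it, or at $T$ if it never does. Since payoffs are nonnegative, (10) gives
$$\mathbb Ef_\tau(X_\tau)\ge\sum_t\mathbb E\Big[f_t(X_t)\int_{N_{t-1}}^{N_t}\psi(u)\,du\Big]\ge\gamma(P)\,\tilde{\mathbb E}f_\sigma(\tilde X_\sigma).$$
For payoffs that depend on correctness, first replace $\psi$ by $P$ in the same way. Definition 1 then replaces each payoff by its face value, term by term, and (10) applies.

**Step 3: the polynomial.** The choice $P(u)=1-u/2$, $\psi=P^+$ gives $\gamma(P)=1/2$.

For the other bound, let $L_i$ be the Laguerre polynomials. They are orthonormal for $\exp(-u)\,du$ and satisfy $uL_i=(2i+1)L_i-(i+1)L_{i+1}-iL_{i-1}$. Put $d=\lfloor k/2\rfloor-1$, $a_i=d+1-i$ and $G=\sum_{i=0}^da_iL_i$. Then
$$Z:=\int_0^\infty G^2\exp(-u)\,du=\sum_{i=0}^da_i^2=\frac{(d+1)(d+2)(2d+3)}6,$$
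$$\int_0^\infty uG^2\exp(-u)\,du=\sum_{i=0}^d(i+1)(a_i-a_{i+1})^2=\frac{(d+1)(d+2)}2 .$$
Take $P=(1-u)G^2/Z$ and $\psi=\exp(-u)G^2/Z$. Then $\psi\ge P$, $\deg P=2d+1\le k-1$, and
$$\gamma(P)=1-\frac3{2d+3}\ge1-\frac3k .\qquad\square$$

*Proof of Corollary 1.* If $c\ge c_{\rm err}$, stopping at time 1 is optimal for the chain. By calibration it has true risk $R_{\rm B}$.

Otherwise let $\sigma$ be the chain's Bellman rule and $h=\lceil2c_{\rm err}/c\rceil$. From any state, its expected remaining step cost is at most $c_{\rm err}$. Repeated use of Markov's inequality gives $\tilde{\mathbb P}(\sigma>1+ih)\le2^{-i}$. Truncating at $H=\min\{T,\,1+h\lceil\log k\rceil\}$ therefore raises the Bellman risk by at most $c_{\rm err}/k$.

Apply Theorem 3 on horizon $H$ to the payoff $c(H-t)+c_{\rm err}$ minus the realized loss of the face-value action. This payoff is a constant minus the total cost. Since $ch\le3c_{\rm err}$, it lies between 0 and $c_{\rm err}(3\lceil\log k\rceil+1)$. The resulting rule falls short of the chain's value by at most $3/k$ times this bound. Adding the two errors proves the claim. □
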